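# A Short Proof of Consistency of the Kernel Algorithm for Wiener System Identification

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The nonlinearity of a Wiener system with white Gaussian input and independent white Gaussian noise can be estimated by kernel regression of the input on the output. Greblicki's theorem says that, for any Borel characteristic, this recovers the inverse of its invertible part up to a constant factor. We give a simpler, self-contained proof. Dependence between observations is handled by the Cauchy–Schwarz inequality and one Gaussian integral. As in the original theorem, the kernel is nonnegative, Lipschitz, positive at zero and of bounded support, and convergence is in probability at almost every point with respect to the output distribution. The local Lipschitz condition on the characteristic is removed, the impulse response need only be absolutely summable, and the bandwidth need only satisfy $h\to0$ and $nh\to\infty$.**

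*Keywords*— **Wiener system, kernel regression, pointwise consistency, mean square contingency.**

## I. Introduction

A Wiener system passes its input through a linear filter and then through a static nonlinearity. Its identification is difficult because the signal between the two blocks is hidden and successive outputs are dependent. For Gaussian input, the first difficulty is overcome by regressing the input on the output. Greblicki developed this idea for differentiable invertible characteristics in [5], [6], and for arbitrary Borel characteristics in [7]. The monograph [9] surveys the area.

The main result of [7], Theorem 5.1, is pointwise consistency of the resulting kernel estimate. Most of its proof deals with the second difficulty. The characteristic is replaced by a Lipschitz function agreeing with it near one point, the contribution of an earlier state is removed from the hidden signal, and the resulting error is traced through the characteristic and the kernel. This requires a local Lipschitz condition and loses a factor $1/h$, where $h$ is the bandwidth.

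In this paper we replace that argument with a single observation. Each term of the estimate is a function of a Gaussian pair, and the joint density of two distant pairs is close to the product of their densities. The Cauchy–Schwarz inequality then bounds the covariance for all functions at once. The characteristic, the kernel, the bandwidth and the state vector play no part in this bound, and the proof finishes as it would for independent data.

We obtain the whole of [7, Theorem 5.1], for the same Gaussian signals and the same kernels, without the local Lipschitz condition and with $nh\to\infty$ in place of $nh^2\to\infty$. The covariance bound is a weak form of Gebelein's inequality [4], derived by Rényi's comparison of correlation with mean square contingency [11]. We prove it in Appendix A. In Appendix B we prove the two facts about local averages for which [7] relies on the literature. No cited result is used in our proofs.

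## II. Identification Problem

The system is described, for all integers $n$, by

$$V_n=\sum_{j=1}^{\infty}k_jU_{n-j}+Z_n,\qquad Y_n=m(V_n),\qquad \sum_{j=1}^\infty|k_j|<\infty. \tag{2.1}$$

The input $\{U_n\}$ and the noise $\{Z_n\}$ are mutually independent i.i.d. sequences of zero-mean Gaussian variables. The variances $\sigma_U^2$ of $U_n$ and $\sigma_V^2$ of $V_n$ are positive, while the noise may vanish. The characteristic $m$ is any Borel function. The system of [7] is the special case $k_j=c^TA^{j-1}b$ with $A$ asymptotically stable, in which $k_j$ decays geometrically.

Let $\lambda$ be the distribution of $Y_n$. Throughout, "almost every" means outside a set of $\lambda$-measure zero. Let $D$ be the set of all $y$ for which the equation $m(v)=y$ has exactly one solution, and call this solution $m_D^{-1}(y)$. We wish to estimate $m_D^{-1}$, up to a constant factor, from observations of $U_n$ and $Y_n$.

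## III. Identification Algorithm

The estimate considered in [7] is

$$\hat\mu(y)=\frac{\displaystyle\sum_{i=1}^nU_iK\Big(\frac{y-Y_{i+1}}{h(n)}\Big)}{\displaystyle\sum_{i=1}^nK\Big(\frac{y-Y_{i+1}}{h(n)}\Big)}, \tag{3.1}$$

with $0/0=0$. Put $\mu(y)=E\{U_0\mid Y_1=y\}$ and $\beta=k_1\sigma_U^2/\sigma_V^2$. The following link between $\mu$ and $m$ is due to Greblicki.

**Lemma 3.1:** For almost every $y\in D$, $\mu(y)=\beta m_D^{-1}(y)$.

*Proof:* The zero-mean variables $U_0-\beta V_1$ and $V_1$ are jointly Gaussian and uncorrelated, hence independent. Thus $\mu(y)=\beta E\{V_1\mid Y_1=y\}$ almost everywhere. Since $m(V_1)=Y_1$, the conditional distribution of $V_1$ given $Y_1=y$ is concentrated on $\{v:m(v)=y\}$ for almost every $y$. For $y\in D$, this set is the single point $m_D^{-1}(y)$. ∎

## IV. Convergence of the Identification Algorithm

We assume that, for some positive $c_1,c_2,r,L,\kappa$ and all real $x,x'$,

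$$c_1I_{\{|x|\le r\}}\le K(x)\le c_2I_{\{|x|\le L\}},\qquad |K(x)-K(x')|\le\kappa|x-x'|. \tag{4.1}$$

These are exactly the kernels admitted in [7, Theorem 5.1]. The positive bandwidths satisfy

$$h(n)\to0,\qquad nh(n)\to\infty\qquad\text{as }n\to\infty. \tag{4.2}$$

For given $y$ and $h$, and a $\lambda$-integrable $\phi$, write

$$w(x)=K\Big(\frac{y-x}{h}\Big),\qquad e_h(y)=\int w\,d\lambda,\qquad T_h\phi(y)=\frac1{e_h(y)}\int\phi\, w\,d\lambda. \tag{4.3}$$

Note that $e_h>0$ on the support of $\lambda$.

**Lemma 4.1:** For the system of Section II, under (4.1) and (4.2), $\hat\mu(y)\to\mu(y)$ in probability at almost every real $y$.

*Proof:* Let $\nu(y)=E\{U_0^2\mid Y_1=y\}$. Both $\mu$ and $\nu$ are $\lambda$-integrable. By Lemmas B.1 and B.2, almost every $y$ satisfies

$$1/e_h(y)=O(1/h),\qquad T_h\mu(y)\to\mu(y),\qquad T_h\nu(y)\to\nu(y)<\infty \tag{4.4}$$

as $h\to0$. Fix such a $y$ and take $h=h(n)$. Then $\hat\mu(y)=\hat g/\hat f$, where

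$$\hat g=\frac1{ne_h(y)}\sum_{i=1}^nU_iw(Y_{i+1}),\qquad \hat f=\frac1{ne_h(y)}\sum_{i=1}^nw(Y_{i+1}).$$

We have $E\hat f=1$ and $E\hat g=T_h\mu(y)\to\mu(y)$. Apply Lemma A.1 to the functions $w(m(v))$ and $u\,w(m(v))$. Since $w^2\le c_2w$,

$$\operatorname{var}\hat f+\operatorname{var}\hat g\le\frac{Cc_2\,[1+T_h\nu(y)]}{ne_h(y)}=O\Big(\frac1{nh}\Big). \tag{4.5}$$

Hence $\hat f\to1$ and $\hat g\to\mu(y)$ in probability, which gives the assertion. ∎

Lemmas 3.1 and 4.1 together prove the main result.

**Theorem 4.1:** Consider the Gaussian system of Section II with any Borel $m$. Let $K$ satisfy (4.1) and let $\{h(n)\}$ satisfy (4.2). Then

$$\hat\mu(y)\to\beta m_D^{-1}(y)\quad\text{in probability as }n\to\infty$$

at almost every $(\lambda)$ $y\in D$. If $m$ is one-to-one, the limit is $\beta m^{-1}(y)$ at almost every $(\lambda)$ $y$ in the range of $m$.

Theorem 5.1 of [7] assumes $h(n)\to0$ and $nh^2(n)\to\infty$, which imply (4.2). It asserts convergence almost everywhere on the set $D_L$ of those $y\in D$ for which $m$ is Lipschitz near $m_D^{-1}(y)$. It is therefore contained in Theorem 4.1.

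The proof also gives a rate. Suppose that $y$ satisfies (4.4) and that $|\mu(x)-\mu(y)|\le\gamma|x-y|$ for some $\gamma$ and almost every $x$ near $y$. Then $|E\hat g-\mu(y)|\le\gamma Lh$ for small $h$. By (4.5), the choice $h(n)\sim n^{-1/3}$ yields

$$\hat\mu(y)-\mu(y)=O(n^{-1/3})\quad\text{in probability}.$$

From the same inequality for $\mu$, the rate derived in [7] is $O(n^{-1/4})$.

## V. Discussion

The simplification lies in Lemma A.1, which replaces both [7, Lemma A.2] and the separate estimation of diagonal and off-diagonal terms in [7, Lemma 5.1]. It also avoids a delicate step. The proof of [7, Lemma A.2] uses that, for small $h$, freezing $m$ outside a neighborhood of $m_D^{-1}(y)$ leaves the kernel weights unchanged. This needs $m$ to stay away from $y$ outside that neighborhood, which $y\in D_L$ does not guarantee: take $m(v)=v/(1+v^2)$ and $y=0$.

Variance bounds like Lemma A.1 are well known for Gaussian sequences, see Arcones [1]. They are usually obtained from Hermite expansions, as is the sharp inequality of Gebelein, whose vector form is proved in [10, Theorem 6]. Consistency does not need the sharp constant. Giving up a factor of two lets us use Rényi's comparison [11] and Pearson's classical formula for the contingency of a normal law, with no expansion at all. We claim no novelty for these inequalities. Our contribution is the proof of the identification theorem built on them.

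Lemmas B.1 and B.2 are the facts that [7] takes from [14] and [8], respectively; see also Devroye [2]. The lemma in [8] concerns kernels lying between two positive multiples of one nonincreasing function of $|x|$. Condition (4.1) also admits others, such as kernels whose support has a gap, so we give a direct proof covering the full class. Its first step is the standard covering argument on the line. Its last step combines a bound from [3], [12] with the idea of the Marcinkiewicz integral [13, Ch. I]. That last step is unnecessary for kernels that are nonincreasing away from the origin, including the triangular and parabolic ones.

Finally, $nh(n)\to\infty$ cannot be weakened in Theorem 4.1. Consider the noiseless system $Y_{i+1}=V_{i+1}=U_i$, for which $\beta m^{-1}(y)=y$. The probability that no observation falls within $Lh$ of $y$ is $(1-O(h))^n$, and on this event $\hat\mu(y)=0$. If $nh(n)$ is bounded along a subsequence, this probability stays away from zero along it, and consistency fails at every $y\ne0$.

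## VI. Conclusion

With Gaussian signals and a summable impulse response, the usual variance bound for independent observations remains valid in a Wiener system, up to a constant that does not depend on the nonlinearity. This yields Greblicki's theorem under weaker assumptions on the characteristic, the dynamics and the bandwidth. The Gaussian assumption enters twice, in Lemmas 3.1 and A.1.

## Appendix A. The Wiener System

**Lemma A.1:** For the system of Section II, there is a constant $C$ such that, for every $n\ge1$ and every Borel $f$ with $Ef^2(U_0,V_1)<\infty$,

$$\operatorname{var}\sum_{i=1}^nf(U_i,V_{i+1})\le Cn\,Ef^2(U_0,V_1).$$

*Proof:* Let $d\in\{1,2\}$ be the rank of the covariance matrix of $(U_0,V_1)$. A fixed linear map turns $(U_i,V_{i+1})$ into a standard normal vector $\xi_i\in\mathbb R^d$, from which the pair can be recovered almost surely. So $f(U_i,V_{i+1})=g(\xi_i)$ for some Borel $g$.

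Let $\rho_j$ be the spectral norm of $\Gamma_j=E\xi_0\xi_j^T$. For $j\ge1$,

$$EU_0U_j=EV_1U_j=0,\qquad EU_0V_{j+1}=\sigma_U^2k_{j+1},\qquad EV_1V_{j+1}=\sigma_U^2\sum_{l\ge1}k_lk_{l+j}.$$

These sequences are absolutely summable by (2.1), so $\sum_j\rho_j<\infty$. By stationarity, the lemma holds with $C=1+4\sum_{j\ge1}\rho_j$ once we show that

$$|\operatorname{cov}[g(\xi_0),g(\xi_j)]|\le2\rho_j\,Eg^2(\xi_0). \tag{A.1}$$

For $\rho_j\ge1/2$ this is immediate, so let $\rho_j<1/2$. The vector $(\xi_0,\xi_j)$ has covariance matrix

$$I+\begin{pmatrix}0&\Gamma_j\\ \Gamma_j^T&0\end{pmatrix},$$

with eigenvalues $1+\varepsilon_1,\dots,1+\varepsilon_{2d}$, where $|\varepsilon_l|\le\rho_j$. Let $p$ be its density, and let $q$ be the standard normal density on $\mathbb R^{2d}$. The covariance in (A.1) is the integral of $g(x)g(x')$ against $p-q$. By the Cauchy–Schwarz inequality, its square is at most

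$$\int g^2(x)g^2(x')\,q\;\cdot\int\frac{(p-q)^2}{q}=[Eg^2(\xi_0)]^2\Big(\int\frac{p^2}{q}-1\Big).$$

A rotation diagonalizing the covariance matrix leaves $q$ unchanged. Therefore

$$\int\frac{p^2}{q}=\prod_{l=1}^{2d}\int_{-\infty}^{\infty}\frac{e^{t^2/2-t^2/(1+\varepsilon_l)}}{(1+\varepsilon_l)\sqrt{2\pi}}\,dt=\prod_{l=1}^{2d}\frac1{\sqrt{1-\varepsilon_l^2}}\le\frac1{(1-\rho_j^2)^2}\le1+4\rho_j^2.$$

The last inequality holds because the convex function $(1-x)^{-2}$ does not exceed $1+4x$ at $x=0$ and $x=1/4$. This proves (A.1). ∎

## Appendix B. General Results

Here $\lambda$ is any Borel probability measure on the line, $K$ satisfies (4.1), and the notation is that of (4.3). We write $S_t(y)=(y-t,y+t)$, and $|J|$ for the length of an interval $J$.

We use two elementary facts. A Borel set is null if all its compact subsets are null. Any cover of a compact set $H$ by open intervals has a minimal finite subcover, in which every interval meets $H$ and no point lies in more than two intervals. Indeed, of three intervals with a common point, one is contained in the union of the other two.

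**Lemma B.1:** For almost every $y$, $\liminf_{h\to0}e_h(y)/h>0$.

*Proof:* Since $e_h(y)\ge c_1\lambda(S_{rh}(y))$, it suffices to show that the Borel set where $\liminf_{t\to0}\lambda(S_t(y))/t=0$ is null. Let $H$ be a nonempty compact subset of it and let $\varepsilon>0$. Then $H$ is covered by open intervals with $|J|\le1$ and $\lambda(J)\le\varepsilon|J|$. A minimal subcover gives $\lambda(H)\le2\varepsilon(\operatorname{diam}H+2)$. Hence $\lambda(H)=0$. ∎

**Lemma B.2:** If $\phi$ is Borel and $\lambda$-integrable, then $T_h\phi(y)\to\phi(y)$ as $h\to0$, for almost every $y$.

*Proof:* Fix a rational $a$ and put $\psi=\phi-a$. It suffices to prove

$$\limsup_{h\to0}T_h\psi(y)\le0 \tag{B.1}$$

almost everywhere on $\{\psi<0\}$. Varying $a$ then gives $\limsup T_h\phi\le\phi$ almost everywhere, and the same applies to $-\phi$.

*Step 1.* Let $G_\delta$ be the union of all open intervals $J$ with $|J|<\delta$ and $\int_J\psi\,d\lambda>0$. Suppose a compact $H\subset\{\psi<0\}$ lies in every $G_\delta$. A minimal cover of $H$ by such intervals gives

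$$\int_H\psi^-d\lambda\le\sum_J\int_J\psi^-d\lambda\le\sum_J\int_J\psi^+d\lambda\le2\int_{\operatorname{dist}(x,H)<\delta}\psi^+d\lambda.$$

As $\delta\to0$, the right side tends to $2\int_H\psi^+d\lambda=0$, so $\lambda(H)=0$. Thus almost every point of $\{\psi<0\}$ belongs to one of the closed sets $F=\mathbb R\setminus G_\delta$, $\delta=1,1/2,1/3,\dots$. Fix a nonempty such $F$ and put $\tau(x)=\operatorname{dist}(x,F)$. We prove (B.1) almost everywhere on $F$.

*Step 2.* Let $2Lh<\delta$ and $t>0$. The components of the open set $\{w>t\}$ are intervals shorter than $\delta$. On each component meeting $F$, the integral of $\psi$ is nonpositive. If $x$ lies in a component missing $F$, then an endpoint of that component, where $w=t$, is within distance $\tau(x)$ of $x$. In that case $w(x)\le t+\kappa\tau(x)/h$. Hence

$$\int_{\{w>t\}}\psi\,d\lambda\le\int_{\{t<w\le t+\kappa\tau/h\}}|\psi|\,d\lambda.$$

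Integrating over $t>0$, we get

$$\int\psi\,w\,d\lambda\le\frac\kappa h\int_{|x-y|\le Lh}\tau(x)|\psi(x)|\,\lambda(dx).$$

For $y$ in the support of $\lambda$ and $s\le h\le2s$, it follows that $T_h\psi(y)\le(\kappa/c_1)\Delta_s(y)$, where

$$\Delta_s(y)=\frac1{\lambda(S_{rs}(y))}\int_{|x-y|\le2Ls}\frac{\tau(x)}s\,|\psi(x)|\,\lambda(dx).$$

*Step 3.* It remains to show that $\Delta_s\to0$ almost everywhere on $F$ along $s=1,1/2,1/4,\dots$. Fix an integer $N>4L/r$ and split $[x-2Ls,x+2Ls]$ into $N$ intervals shorter than $rs$. Each of them is contained in $S_{rs}(y)$ whenever it contains $y$, so

$$\int_{|y-x|\le2Ls}\frac{\lambda(dy)}{\lambda(S_{rs}(y))}\le N.$$

Moreover, $y\in F$ and $|x-y|\le2Ls$ imply $\tau(x)/s\le2L$. Exchanging the integrals and summing a geometric series, we obtain

$$\int_F\sum_s\Delta_s\,d\lambda\le N\int|\psi(x)|\sum_{s:\ \tau(x)/s\le2L}\frac{\tau(x)}s\;\lambda(dx)\le4LN\int|\psi|\,d\lambda<\infty.$$

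So $\sum_s\Delta_s$ is finite almost everywhere on $F$, and its terms tend to zero. ∎

## References

[1] M. A. Arcones, "Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors", *Annals of Probability*, vol. 22, pp. 2242–2274, 1994.

[2] L. Devroye, "On the almost everywhere convergence of nonparametric regression function estimates", *Annals of Statistics*, vol. 9, pp. 1310–1319, 1981.

[3] L. Devroye and T. J. Wagner, "Distribution-free consistency results in nonparametric discrimination and regression function estimation", *Annals of Statistics*, vol. 8, pp. 231–239, 1980.

[4] H. Gebelein, "Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung", *Zeitschrift für Angewandte Mathematik und Mechanik*, vol. 21, pp. 364–379, 1941.

[5] W. Greblicki, "Nonparametric identification of Wiener systems", *IEEE Transactions on Information Theory*, vol. 38, pp. 1487–1493, 1992.

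[6] W. Greblicki, "Nonparametric identification of Wiener systems by orthogonal series", *IEEE Transactions on Automatic Control*, vol. 39, pp. 2077–2086, 1994.

[7] W. Greblicki, "Nonparametric approach to Wiener system identification", *IEEE Transactions on Circuits and Systems–I*, vol. 44, pp. 538–545, 1997.

[8] W. Greblicki, A. Krzyżak, and M. Pawlak, "Distribution-free pointwise consistency of kernel regression estimate", *Annals of Statistics*, vol. 12, pp. 1570–1575, 1984.

[9] W. Greblicki and M. Pawlak, *Nonparametric System Identification*, Cambridge: Cambridge University Press, 2008.

[10] I. Nourdin, G. Peccati, and X. Yang, "Berry–Esseen bounds in the Breuer–Major CLT and Gebelein's inequality", arXiv:1812.08838, 2018.

[11] A. Rényi, "On measures of dependence", *Acta Mathematica Academiae Scientiarum Hungaricae*, vol. 10, pp. 441–451, 1959.

[12] C. Spiegelman and J. Sacks, "Consistent window estimation in nonparametric regression", *Annals of Statistics*, vol. 8, pp. 240–246, 1980.

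[13] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton: Princeton University Press, 1970.

[14] R. L. Wheeden and A. Zygmund, *Measure and Integral*, New York: Dekker, 1977.
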